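\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\bZ{\mathbf{Z}}
\def\by{\mathbf{y}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}

\begin{document}

\title{Boole's probability bounding problem, tightened aggregations, and their worst case losses against two classical bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boros and Lee (2026) bound the probability of the union of $n$ events, given the single and pairwise probabilities, by an aggregation of Hailperin's linear program that is tightened with nonnegative quadratic pseudo-Boolean functions. We determine, up to absolute constants, how much two classical bounds can improve on this model over feasible inputs. Suppose that all functions of at most $d$ variables are used, where $3\le d\le n$. Then the worst case loss is a factor $\Theta((n/d)^{1/3})$ against the Hunter--Worsley upper bound, and $\Theta(\min\{n^{2/3},n/d\})$ against the Chung--Erd\H{o}s lower bound with optimal nonnegative weights. If all Boros--Hammer inequalities are added as well, the loss against the Hunter--Worsley bound becomes $\Theta(\log^2(2n/d))$.
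\end{abstract}

\section{Introduction}

This paper is about the worst case quality of a family of linear programming bounds for the probability of a union. Given the probabilities of $n$ events and of their pairwise intersections, Boole's problem asks for the extreme values that this probability can take. They are the optima of a linear program in $2^n$ variables, due to Hailperin \cite{Hai}. Problems of this kind are NP-hard even for feasible inputs \cite{KMM}, so one works with relaxations. Overviews can be found in \cite{BSTV,survey}.

Yang, Alajaji, and Takahara \cite{YAT} split every input probability according to the number of events that occur, which leaves $O(n^3)$ variables. Boros and Lee \cite{BL} proved that this aggregation becomes exact when one adds an inequality for every nonnegative quadratic pseudo-Boolean function. Keeping the functions of at most $d$ variables gives a model that we call $QPB_d$. The model of \cite{YAT} is $QPB_3$, and the model $QPB^-$ proposed in \cite{BL} lies between $QPB_3$ and $QPB_4$. On random inputs with $8\le n\le 21$, the latter removed on average more than three quarters of the error of the spanning tree bound of Hunter \cite{Hun} and Worsley \cite{Wor}.

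We ask how large an improvement is possible in the opposite direction, and find its exact order for all $3\le d\le n$. In Section \ref{s-CE} we show that the lower bound of Chung and Erd\H{o}s \cite{CE}, with optimal nonnegative weights, can exceed that of $QPB_d$ by a factor of order $\min\{n^{2/3},n/d\}$, and by no more. In Section \ref{s-HW} we prove that the upper bound of $QPB_d$ is within a factor $O((n/d)^{1/3})$ of the spanning tree bound. Section \ref{s-ex} gives feasible inputs that attain this order, even if semidefinite constraints are added. On these inputs the spanning tree bound is best possible.

The extra inequalities of $QPB^-$ come from a larger family, the Boros--Hammer (or hypermetric) inequalities \cite{BCH,BH,DL}. In Section \ref{s-BH} we add this entire family, and prove that the loss against the spanning tree bound then has the exact order $\log^2(2n/d)$. Thus all these inequalities, together with all valid ones in $o(n)$ variables, still fail to bring the model within a constant factor of a greedy algorithm.

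The closest earlier results we know are the dominance relations in \cite{BSTV,BL,FLS} and Dembo's theorem (see \cite{survey}) that the bound of Kuai, Alajaji, and Takahara is at most $9/8$ times that of de Caen \cite{dC}. As far as we know, the comparisons made here were previously studied only numerically, if at all. The plan of Section \ref{s-BH} is borrowed from the Rademacher--Menshov theorem on orthogonal series (see \cite{KS}): repeated halving gives the estimate, and a Hilbert kernel gives the example. To verify the example we use an identity of Boole on rational functions \cite{Boole}.

\section{Notation and terminology}

Let $V=\{1,\dots,n\}$, $\bZ\in\{0,1\}^V$, and $|\bZ|=\sum_iZ_i$. A \emph{measure} $\mu$ assigns nonnegative masses to the subsets of $V$. We write $\mu[F]=\sum_S\mu(S)F(\chi_S)$, where $\chi_S$ is the characteristic vector of $S$, and use the same notation for signed measures. An input is \emph{feasible} if $p_i=\mu[Z_i]$ and $p_{ij}=\mu[Z_iZ_j]$ for all $i,j$ and some probability measure $\mu$. The best possible upper bound for the union is denoted by $UB(H)$.

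For a vector $\by=(y_\emptyset,y_i,y_{ij})$, with $y_{ii}=y_i$, and a quadratic pseudo-Boolean function (QPBF) $F$, let $\by[F]$ be obtained from $F$ by replacing $1,Z_i,Z_iZ_j$ with $y_\emptyset,y_i,y_{ij}$. We call $\by$ a \emph{$k$-slice} if
\begin{equation}\label{slice}
\sum_{i\in V}y_i=ky_\emptyset\qquad\text{and}\qquad\sum_{j\in V}y_{ij}=ky_i\quad\forall\, i\in V.
\end{equation}
Equivalently, $\by[(|\bZ|-k)F]=0$ for every affine $F$. We call $\by$ \emph{$d$-local} if $\by[F]\ge0$ for every nonnegative QPBF depending on at most $d$ variables. With $f(x)=x(x-1)/2$, we call $\by$ \emph{hypermetric} if it satisfies the Boros--Hammer inequalities
\begin{equation}\label{hyp}
\by[f(\bb\cdot\bZ-\gamma)]\ge0\qquad\forall\,\bb\in\mathbb{Z}^V,\ \gamma\in\mathbb{Z}.
\end{equation}
The functions $G_{W,\gamma}$ of \cite{BL} are of this form, with $\bb\in\{0,\pm1\}^V$. The model $QPB_d$ is
\[
\begin{array}{rl}
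\max~(\min)&\sum_{k=1}^ny^k_\emptyset\\[1mm]
s.t.&\sum_{k=1}^ny^k_{ij}=p_{ij}\quad\forall\, i,j\in V,\\[1mm]
&\by^k\text{ is a $d$-local $k$-slice for }k=1,\dots,n.
\end{array}
\]
In the model $HYP_d$ every $\by^k$ must also be hypermetric. We denote the minimum and maximum of a model by $LB(\cdot)$ and $UB(\cdot)$. Throughout $3\le d\le n$, and all implied constants are absolute.

Three observations will be used repeatedly.
\begin{itemize}
\item A measure on nonempty sets, split by cardinality, gives $d$-local hypermetric slices whose objective value is its total mass.
\item The models and bounds considered here are homogeneous in the input. We may therefore describe an example by a measure of any total mass and scale it down afterwards. We do not truncate upper bounds at $1$; by scaling, the theorems also hold if they are truncated.
\item An example can be padded with events of probability $0$. If only one event has positive probability, all our bounds coincide. This trivial example covers the cases in which a claimed ratio is bounded by a constant.
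\end{itemize}

\section{The Bound by Chung and Erd\H{o}s}\label{s-CE}

Let $\mathbf{p}=(p_i)$ and $P=(p_{ij})$. The weighted form of the Chung--Erd\H{o}s bound, which goes back to Gallot and Kounias (see \cite{FLS,survey}), gives for nonnegative weights
\[
LB(CE)=\max_{\bc\ge0}\frac{(\bc\cdot\mathbf{p})^2}{\bc^TP\bc}=\max_{\bc\ge0}\,\bigl(2\bc\cdot\mathbf{p}-\bc^TP\bc\bigr).
\]
For feasible inputs $P$ is positive semidefinite, so this is a convex quadratic program.

\begin{theorem}\label{t-CE}
For every feasible input we have
\[
LB(CE)\le\min\{n^{2/3},2n/d\}\cdot LB(QPB_d).
\]
For all $3\le d\le n$ there is a feasible input with $LB(CE)/LB(QPB_d)=\Omega(\min\{n^{2/3},n/d\})$.
\end{theorem}

\begin{proof}
Let $g=LB(CE)$ and let $\bc$ maximize the quadratic program, with $c_i=0$ when $p_i=0$. If $c_i>0$, then $(P\bc)_i=p_i$. Hence $c_i\le1$ for all $i$, and $g=\bc\cdot\mathbf{p}=\bc^TP\bc$.

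Consider a solution of $QPB_d$ with value $z$. As $0\le y^k_{ij}\le y^k_\emptyset$, all entries of $P$ are at most $z$. We apply the Cauchy--Schwarz inequality twice, the first time as in \cite{dC}:
\[
g^2\le\Bigl(\sum_{i,k}\frac{c_iy^k_i}{k}\Bigr)\Bigl(\sum_{i,k}c_iky^k_i\Bigr)\le z\cdot\bc^TP\mathbf{1}\le z\sqrt{g}\sqrt{n^2z}.
\]
Thus $g\le n^{2/3}z$.

For $|J|\le d$ the function $f(\sum_{i\in J}Z_i-1)$ gives $z\ge\sum_{i\in J}p_i-\sum_{i<j\in J}p_{ij}$. Form $J$ by taking a uniformly random $d$-set and keeping each of its elements $i$ independently with probability $c_i$. With $\theta=d/n$, averaging gives $z\ge\theta g-\theta^2g/2\ge\theta g/2$.

For the example, take disjoint sets $B,C$ of size $h=\lfloor n/2\rfloor$, and let
\[
a=\Bigl\lfloor\min\Bigl\{\Bigl(\frac h4\Bigr)^{2/3},\frac{h}{2d}\Bigr\}\Bigr\rfloor,\qquad s=\lfloor\sqrt a\rfloor,\qquad x=\frac{a(2a-1)}{sh}.
\]
We may assume $a\ge1$, and then $x\le4a^{3/2}/h\le1$. The input comes from the measure that puts $a/h$ on every singleton of $B\cup C$, and spreads mass $x$ evenly over the sets $S\cup C$ with $S\subseteq B$, $|S|=s$. The weights $\chi_B$ give $LB(CE)\ge(a+xs)^2/(a+xs^2)\ge a/2$.

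Define $y_\emptyset=1$, $y_i=a/h$ for $i\in B\cup C$, and $y_{ij}=a(2a-1)/h^2$ for $i\in B$, $j\in C$, all other coordinates being zero. This is a $2a$-slice. It is $d$-local, because on any $d$ indices it is given by a measure. Indeed, put $y_{ij}$ on the pairs and complete with singletons and the empty set, whose masses are nonnegative since $2ad\le h$.

Add to $\by$ the measure that puts $x$ on $C$ and spreads another $x$ evenly over the $s$-subsets of $B$. The sum reproduces the input, since $y_{ij}=xs/h$ for $i\in B$, $j\in C$. Hence $LB(QPB_d)\le1+2x\le3$.
\end{proof}

\section{The Bound by Hunter and Worsley}\label{s-HW}

For a spanning tree $T$ on $V$ put $T(\by)=\sum_iy_i-\sum_{ij\in T}y_{ij}$. The bound $UB(HW)$ is the minimum of this expression over all trees, evaluated at the input. Since $T(\cdot)$ is linear, an inequality $y_\emptyset\le C\cdot T(\by)$ for all slices of a model implies that its maximum is at most $C\cdot UB(HW)$.

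Fix a $d$-local $k$-slice $\by$ and a tree $T$ with root $r$. Let
\[
\ell(a,b)=y_b-y_{ab}\ge0,\qquad M(A)=\sum_{j\in A}y_j.
\]
From $Z_c(1-Z_a)\le Z_b(1-Z_a)+Z_c(1-Z_b)$ we get $\ell(a,c)\le\ell(a,b)+\ell(b,c)$. Give the edge from a parent $a$ to its child $b$ the length $\ell(a,b)$, and let $\ell(C)$ be the total length of a subtree $C$. Then $T(\by)=y_r+\ell(T)$, and $y_v\le y_r+\ell(r,v)\le T(\by)$ for all $v$. The \emph{top} of a subtree is its vertex nearest to $r$.

\begin{lemma}\label{l-local}
Let $C$ be a subtree with top $u$, let $A\subseteq C$, and let $0<\theta\le1$ satisfy $\theta|A|\le\lfloor d/2\rfloor$. Then
\[
\sum_{j\in A}(y_j-y_{uj})\le\frac{\ell(C)}{\theta}+\frac{\theta k}{2}M(A).
\]
\end{lemma}

\begin{proof}
Let $J\subseteq A$ with $|J|\le\lfloor d/2\rfloor$. Let $D$ consist of $u$, of $J$, and of the lowest common ancestors of pairs from $J$, so that $|D|\le d$. For $v\in D\setminus\{u\}$ let $v^-$ be its nearest proper ancestor in $D$. The QPBF
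\[
\sum_{v\in D\setminus\{u\}}Z_v(1-Z_{v^-})-\sum_{j\in J}Z_j(1-Z_u)+\sum_{i<j\in J}Z_iZ_j
\]
is nonnegative. Indeed, if the middle sum equals $s>0$, then the first sum is at least $1$ and the last is $\binom s2\ge s-1$. The paths from $v^-$ to $v$ are edge disjoint, so
\begin{equation}\label{e-J}
\sum_{j\in J}(y_j-y_{uj})\le\ell(C)+\sum_{i<j\in J}y_{ij}.
\end{equation}
Choose $|J|\in\{\lfloor\theta|A|\rfloor,\lceil\theta|A|\rceil\}$ at random with mean $\theta|A|$, and then choose $J$ uniformly. Each element is chosen with probability $\theta$. Each pair is chosen with probability at most $\theta^2$, because the variance of $|J|$ is at most that of the binomial distribution. Average \eqref{e-J}, and use $\sum_{i<j\in A}y_{ij}\le kM(A)/2$, which follows from \eqref{slice}.
\end{proof}

\begin{theorem}\label{t-cube}
For every feasible input we have
\[
UB(QPB_d)\le74\,(n/d)^{1/3}\,UB(HW).
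\]
\end{theorem}

\begin{proof}
If $T(\by)=0$ then $\by=0$, so assume $T(\by)=1$. Lemma \ref{l-local} with $\theta=\min\{1/k,\lfloor d/2\rfloor/|A|\}$ gives
\begin{equation}\label{e-MA}
M(A)\le2\sum_{j\in A}y_{uj}+2\ell(C)\Bigl(k+\frac{3|A|}{d}\Bigr).
\end{equation}
Let $g(x)=\max\{M(A)\mid A\subseteq V,\ |A|\le x\}$. Then $g(x)\le x$ and $y_\emptyset=g(n)/k$.

Let $\tau\ge1$. Walk around $T$, traversing every edge twice, and group the visits to vertices by the integer part of $\tau$ times the distance walked. This covers $V$ by at most $3\tau$ subtrees, each of length at most $1/\tau$, with total length at most $2$. Partition a set $A$ among these subtrees and add up \eqref{e-MA}. By \eqref{slice}, the terms $y_{uj}$ belonging to one top $u$ sum to at most $ky_u$, even if several subtrees share this top. Therefore
\begin{equation}\label{e-rec}
g(x)\le2k\,g(3\tau)+4k+\frac{6x}{d\tau}\qquad\forall\,\tau\ge1.
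\end{equation}
Using $g(3\tau)\le3\tau$ and $\tau=\max\{1,\sqrt{x/(dk)}\}$ we obtain
\begin{equation}\label{e-sqrt}
g(x)\le16\bigl(k+\sqrt{xk/d}\,\bigr).
\end{equation}
Let $R=(n/d)^{1/3}\ge1$. If $k\ge R$, then \eqref{e-sqrt} gives $y_\emptyset\le32R$. If $k<R$, take $\tau=R^2/k$. Then \eqref{e-sqrt} gives $g(3\tau)\le32R$, and \eqref{e-rec} gives $y_\emptyset\le64R+4+6R\le74R$.
\end{proof}

\section{A Family of Examples}\label{s-ex}

One construction serves both this section and the next. Its parameters are positive integers $N,t,L$ and a real $\alpha>0$. Put
\[
k=20(tN+1),\qquad q=k/L,\qquad\rho=tN\alpha,\qquad\kappa=1+\ln(4N),
\]
and assume
\begin{equation}\label{e-A}
t\ge N,\qquad\rho\ge400,\qquad\alpha\le\frac1{16N^3},\qquad q\le\frac1{4\rho N^2d}.
\end{equation}

The tree $T$ has a root $r$, from which hang $t$ paths of $N$ vertices each, called \emph{legs}, and one more path $\Phi$ of $2k$ vertices. Within a leg we name the vertices by their depths $1,\dots,N$. Let $U$ consist of $r$ and the legs. Every leg vertex $c$ has $L$ further children, which are leaves and form the \emph{cloud} of $c$. Sums over $c$ run over all $tN$ leg vertices. The clouds will have little mass in the true measure, but the model will be able to count about $\alpha$ for each of them.

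For $x,c$ on the same leg define
\[
K(x,c)=\frac1\kappa\int_{c-1/2}^{c+1/2}\ln\frac{2N}{|x-\tau|}\,d\tau,
\]
and let $K(x,c)=0$ for all other $x\in U\cup\Phi$. On the leg of $c$ this is positive and decreasing in $|x-c|$, with $K(c,c)=1$. Hence the set $\{x\mid K(x,c)\ge\zeta\}$, with $\zeta$ uniform in $(0,1]$, is a random interval of that leg. It always contains $c$, and it contains $x$ with probability $K(x,c)$. Let $\nu_c$ be its distribution.

Let $B_c(\theta)$ be the distribution that selects the members of the cloud of $c$ independently with probability $\theta$. The distribution of the union of the two independent sets is $\nu_c\otimes B_c(\theta)$. Finally, set
\[
q_c=\frac{k-1-\sum_xK(x,c)}{L-1},\qquad s_c=Lq_c,
\]
so that $0<q_c\le q$ and $0.95k\le s_c\le k$.

We need two measures on subtrees of $U$. The probability measure $\mu_0$ selects $r$ and, independently in every leg, an initial segment whose size is uniform in $\{0,\dots,N\}$. The measure $\mu_1$ gives mass $\omega_u\omega'_v/t$ to the interval $[u,v]$ of each leg, where $\omega_1=\omega'_N=1$ and all other $\omega_u,\omega'_v$ equal $1/N$. Thus each leg carries $\mu_1$-mass at most $4/t$, and each interval has mass at least $1/(tN^2)$.

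\begin{lemma}\label{l-bal}
There is a measure $\mu\ge\mu_0+\mu_1$ on nonempty subtrees of $U\cup\Phi$, of total mass at most $105$, such that
\[
\mu[Z_h(k-|\bZ|)]=\alpha\sum_cs_cK(h,c)\qquad\forall\, h\in U\cup\Phi.
\]
\end{lemma}

\begin{proof}
For $h\in U$ the residual
\[
e_x=\mu_0[Z_h(k-|\bZ|)]+\mu_1[Z_h(k-|\bZ|)]-\alpha\sum_cs_cK(h,c)
\]
depends only on the depth $x\in\{0,\dots,N\}$ of $h$. Put $e_{N+1}=0$ and $a_x=e_x-e_{x+1}$. The first term of $e_x$ is nonincreasing in $x$ and lies in $[0,k]$. The other two vanish at $x=0$ and are bounded by $4k/t$ and $\alpha Nk$. Hence $\sum_x|a_x|\le k+8Nk/t+2\alpha N^2k\le10k$.

Let $U_x$ be the set of vertices of $U$ of depth at most $x$. If $a_x>0$, add mass $a_x/(|U_x|+k)$ on $U_x\cup\Phi$. If $a_x<0$, add mass $|a_x|/(k-|U_x|)$ on $U_x$. This cancels the residuals on $U$, using mass at most $20$. To restore the equations on $\Phi$, cut $\Phi$ into four paths of $k/2$ vertices and give each the mass $\frac2k\sum_x\max\{a_x,0\}\le20$.
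\end{proof}

Consider now the signed measure $\sigma$ and the vector $\by$ defined by
\begin{equation}\label{e-y}
\sigma=\mu+\alpha\sum_c\bigl(\nu_c\otimes B_c(q_c)-\nu_c\bigr),\qquad y_{ij}=\sigma[Z_iZ_j],\qquad y_\emptyset=\frac1k\sum_iy_i.
\end{equation}
Note that $\by[F]=\sigma[F]$ for every QPBF with no constant term.

\begin{lemma}\label{l-slice}
The vector $\by$ is a $d$-local $k$-slice, and $0.95\rho\le y_\emptyset\le2\rho$.
\end{lemma}

\begin{proof}
For $i\in U\cup\Phi$, equation \eqref{slice} is Lemma \ref{l-bal}. For $i$ in the cloud of $c$ we have $y_i=\alpha q_c$ and
\[
\sum_jy_{ij}=\alpha q_c\Bigl(1+(L-1)q_c+\sum_xK(x,c)\Bigr)=ky_i.
\]
The bounds on $y_\emptyset$ follow from $ky_\emptyset=\mu[|\bZ|]+\alpha\sum_cs_c$ and $0\le\mu[|\bZ|]\le315k$.

Let $|D|\le d$, and let $D$ contain $d_c$ members of the cloud of $c$. Under $B_c(q_c)$ none of them is selected with probability at least $1-qd_c$. So the marginal of $\sigma$ on $D$ is at least that of $\mu-\alpha q\sum_cd_c\nu_c$, which is nonnegative because $\alpha qd\le1/(tN^2)$. The marginal of $\sigma$ has total mass $\mu[1]\le105\le y_\emptyset$. Putting the difference on the empty set gives a measure that agrees with $\by$ on $D$.
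\end{proof}

\begin{lemma}\label{l-feas}
There is a measure $\eta$ on nonempty sets such that $p_{ij}=y_{ij}+\eta[Z_iZ_j]$ is, up to scaling, a feasible input. For this input $UB(HW)=UB(H)$, and the solution formed by $\by$ and $\eta$ has value at least $(\rho/112)\,UB(HW)$.
\end{lemma}

\begin{proof}
Let $\epsilon_c=\alpha q_c(1-2q_c)$ and $\epsilon'_c=4\alpha q_c(1-q_c)$. The signed measures
\[
\alpha\bigl(B_c(q_c)-B_c(0)\bigr)+\epsilon_cB_c(1)\qquad\text{and}\qquad\epsilon'_cB_c(\tfrac12)-(\epsilon'_c-\epsilon_c)B_c(0)
\]
both take the values $\epsilon_c$, $\epsilon'_c/2$, $\epsilon'_c/4$ on monomials of degree $0,1,2$. So for $\eta=\sum_c\epsilon_c\,\nu_c\otimes B_c(1)$, the sum $\sigma+\eta$ agrees on all QPBFs with
\[
\mu^*=\mu+\sum_c\Bigl(\epsilon'_c\,\nu_c\otimes B_c(\tfrac12)-(\epsilon'_c-\epsilon_c)\nu_c\Bigr).
\]
An interval loses at most $4\alpha qN\le1/(tN^2)$ here, so $\mu^*$ is a measure. Its total mass is at most $105+\rho q\le106$.

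Every set in the support of $\mu^*$ is a nonempty subtree of $T$, on which $\sum_iZ_i-\sum_{ij\in T}Z_iZ_j=1$. Thus the bound given by $T$ equals the mass of the union under $\mu^*$, and it is best possible. By Lemma \ref{l-slice} the ratio is at least $0.95\rho/106\ge\rho/112$.
\end{proof}

For $\bb\in\mathbb{R}^V$ let $\|\bb\|$ be the Euclidean norm of its restriction to the legs. Let $Y_c$ be the sum of the $b_j$ over a random set drawn from $B_c(q_c)$, and put
\[
\lambda_c=\E Y_c,\qquad\beta_c=\sum_xb_xK(x,c).
\]
By \eqref{e-y} we have
\begin{equation}\label{e-sq}
\by[(\bb\cdot\bZ)^2]=\mu[(\bb\cdot\bZ)^2]+\alpha\sum_c\bigl(\Var Y_c+\lambda_c^2+2\lambda_c\beta_c\bigr).
\end{equation}
If $S_0=0,S_1,\dots,S_N$ are the partial sums of $\bb$ along a leg and $\bar S$ is their mean, then $\sum_x(S_x-S_{x-1})^2\le4\sum_x(S_x-\bar S)^2$. The legs are independent under $\mu_0$, and $\sum_c\beta_c^2\le N^2\|\bb\|^2$. Consequently
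\begin{equation}\label{e-var}
\mu[(\bb\cdot\bZ)^2]\ge\Var_{\mu_0}(\bb\cdot\bZ)\ge\frac{\|\bb\|^2}{8N}\ge2\alpha\sum_c\beta_c^2.
\end{equation}

\begin{theorem}\label{t-cubeex}
For all $3\le d\le n$ there is a feasible input with $UB(HW)=UB(H)>0$ and
\[
UB(QPB_d)=\Omega\bigl((n/d)^{1/3}\bigr)\cdot UB(HW).
\]
This remains true if we add the semidefinite constraints $\by^k[F^2]\ge0$ for all affine $F$ and all $k$.
\end{theorem}

\begin{proof}
We may assume that $n/d$ is large. Take $N=1$, $\alpha=1/16$, $t=\lfloor(n/(21d))^{1/3}\rfloor$, and $L=ktd$. Then $\rho=t/16$, conditions \eqref{e-A} hold, and $T$ has at most $21t^3d\le n$ vertices. Lemmas \ref{l-slice} and \ref{l-feas} give the first claim.

By \eqref{e-sq} and \eqref{e-var} we have $\by[(\bb\cdot\bZ)^2]\ge0$ for all real $\bb$. This covers all affine $F$, since by \eqref{slice} a constant term $\gamma$ of $F$ may be replaced with $\gamma|\bZ|/k$.
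\end{proof}

\begin{corollary}
For the model of \cite{YAT} and for the model $QPB^-$ of \cite{BL}, the worst case loss over feasible inputs is a factor $\Theta(n^{1/3})$ against $UB(HW)$ and $\Theta(n^{2/3})$ against $LB(CE)$.
\end{corollary}

\begin{proof}
Both models lie between $QPB_3$ and $QPB_4$. Apply Theorems \ref{t-CE}, \ref{t-cube}, and \ref{t-cubeex}.
\end{proof}

\section{The Inequalities by Boros and Hammer}\label{s-BH}

Multiplying $\bb$ and $\gamma$ by large integers shows that \eqref{hyp} implies $\by[(1-\bc\cdot\bZ)^2]\ge0$ for all rational, and hence all real, $\bc$. So $LB(HYP_d)\ge LB(CE)$, and the loss of Section \ref{s-CE} disappears. For the upper bound the loss becomes much smaller, but it remains unbounded.

\begin{lemma}\label{l-log}
Let $w=\lceil\log_2(2n/d)\rceil$. For every feasible input we have
\[
UB(HYP_d)\le\bigl(2+2(2w+1)^2\bigr)\,UB(HW).
\]
\end{lemma}

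\begin{proof}
We use the notation of Section \ref{s-HW}, for an arbitrary $d$-local hypermetric $k$-slice. Starting from $T$, split every subtree $C$ with more than $d/2$ vertices as follows. Choose a vertex $z$ such that the components of $C-z$ have at most $|C|/2$ vertices, declare $\{z\}$ final, and continue with these components. Record as \emph{shortcuts} the pair $(u,z)$, if the top $u$ of $C$ differs from $z$, and the pairs $(z,z')$ for the children $z'$ of $z$ in $C$. Subtrees with at most $d/2$ vertices are also final.

There are at most $w$ rounds, and the shortcuts of one round span edge disjoint paths. So the values $\ell(a,b)$ of all shortcuts sum to at most $wT(\by)$. For each vertex $j$, the top $u(j)$ of its final subtree is reached from $r$ by a chain of at most $2w$ shortcuts through ancestors of $j$. Summing over this chain,
\begin{equation}\label{e-chain}
y_j-y_{rj}=\sum_{(a,b)}(y_{bj}-y_{aj})+(y_j-y_{u(j)j}).
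\end{equation}

Let $A$ be the set of vertices whose chain uses $(a,b)$. Then $a\notin A$. For $J\subseteq A\setminus\{b\}$ the function $f(Z_a-Z_b+\sum_{j\in J}Z_j)$ gives
\[
\sum_{j\in J}(y_{bj}-y_{aj})\le\ell(a,b)+\sum_{i<j\in J}y_{ij}.
\]
Put each element of $A\setminus\{b\}$ in $J$ independently with probability $\theta$, and average. The term $j=b$, if present, equals $\ell(a,b)$. Hence
\[
\sum_{j\in A}(y_{bj}-y_{aj})\le\frac{2\ell(a,b)}{\theta}+\frac{\theta k}{2}M(A).
\]
Now sum \eqref{e-chain} over $j\in V$, using Lemma \ref{l-local} for the final subtrees:
\[
M(V)-ky_r\le(2w+1)\Bigl(\frac{T(\by)}{\theta}+\frac{\theta k}{2}M(V)\Bigr).
\]
Take $\theta=1/((2w+1)k)$, and recall that $M(V)=ky_\emptyset$ and $y_r\le T(\by)$.
\end{proof}

For the matching example we return to Section \ref{s-ex}, now with long legs. Call an integer vector $\bb$ \emph{alternating} if it vanishes on all legs but one, and its nonzero entries on that leg are $\pm1$ with alternating signs. These are the critical vectors in \eqref{hyp}. We write $x_-=\max\{-x,0\}$.

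We use two classical facts. First, if $E$ is a finite union of disjoint intervals $[u_i,v_i]$, of total length $|E|$, then
\begin{equation}\label{e-hilb}
\int_{\mathbb{R}}\Bigl(\sum_i\ln\Bigl|\frac{\tau-u_i}{\tau-v_i}\Bigr|\Bigr)^2d\tau=\pi^2|E|,
\end{equation}
because the Hilbert transform is an isometry of $L^2(\mathbb{R})$. Second, Boole's identity \cite{Boole} states that for finitely many reals $z_i$, positive $a_i$, and $h>0$,
\begin{equation}\label{e-boole}
\Bigl\{\tau\in\mathbb{R}\ :\ \Bigl|\sum_i\frac{a_i}{\tau-z_i}\Bigr|>h\Bigr\}\ \text{ has length }\ \frac2h\sum_ia_i.
\end{equation}

\begin{lemma}\label{l-kernel}
If $\bb$ is alternating and $\xi=t\,\mu_1[f(\bb\cdot\bZ)]$, then
\[
\sum_c(\beta_c)_-^2\le\frac{36N\xi}{\kappa^2}.
\]
\end{lemma}

\begin{proof}
Let $x_1<\dots<x_s$ be the positions of the nonzero entries on the leg. The sum of $\bb$ over an interval is $0$ or $\pm1$. Call the interval \emph{negative} if this sum is $-1$. Then $\xi$ is the sum of $\omega_u\omega'_v$ over the negative intervals $[u,v]$. Put
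\[
g(\tau)=\sum_{i=1}^sb_{x_i}\ln\frac{2N}{|x_i-\tau|},\qquad I=[\tfrac12,N+\tfrac12].
\]
On this leg $\kappa\beta_c$ is the mean of $g$ over $[c-\frac12,c+\frac12]$, and on the other legs $\beta_c=0$. By convexity it suffices to prove $\int_Ig_-^2\le36N\xi$.

Suppose first that $s$ is even, and let $E=\bigcup_i[x_{2i-1},x_{2i}]$. By \eqref{e-hilb} we have $\int g^2=\pi^2|E|$. If $b_{x_1}=1$, then $|E|$ of the intervals $[u,N]$ are negative. If $b_{x_1}=-1$, then $|E|$ of the intervals $[1,v]$ are negative. In both cases $\xi\ge|E|/N$, which suffices.

Suppose next that $s$ is odd and $b_{x_1}=-1$. The whole leg is negative, so $\xi\ge1$. Apply \eqref{e-hilb} to the first $s-1$ terms of $g$. The square of the last term has integral at most $2\int_0^{2N}\ln^2(2N/u)\,du=8N$ over $I$. Hence $\int_Ig^2\le2\pi^2N+16N\le36N$.

Suppose finally that $s=2m+1$ and $b_{x_1}=1$. Then $g=\ln(2N/|F|)$, where
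\[
F(\tau)=\frac{\prod_{i=0}^m(\tau-x_{2i+1})}{\prod_{i=1}^m(\tau-x_{2i})}=\tau-z-\sum_{i=1}^m\frac{a_i}{\tau-x_{2i}}.
\]
The $a_i$ are positive, since the residue at $x_{2i}$ has $m-i+1$ negative factors in its numerator and $m-i$ in its denominator. Expanding at infinity gives $z=\sum_i(-1)^{i-1}x_i\in[1,N]$ and
\[
A:=\sum_ia_i=\frac12\Bigl(\sum_i(-1)^{i-1}x_i^2-z^2\Bigr)=\sum_{1\le i\le j\le m}(x_{2i}-x_{2i-1})(x_{2j+1}-x_{2j}).
\]
The last equality follows by induction on $m$. (This is the area formula from Kerov's theory of interlacing sequences \cite{Ker}.) The right hand side counts the negative intervals, so $\xi\ge A/N^2$.

If $\tau\in I$ and $g(\tau)<-u\le0$, then $|\sum_ia_i/(\tau-x_{2i})|>2Ne^u-N\ge Ne^u$. By \eqref{e-boole} these points form a set of length at most $2Ae^{-u}/N$. Therefore
\[
\int_Ig_-^2\le\int_0^\infty2u\cdot\frac{2Ae^{-u}}{N}\,du=\frac{4A}{N}\le4N\xi.\qedhere
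\]
\end{proof}

\begin{lemma}\label{l-hyp}
Assume \eqref{e-A}, $\alpha\le1/(64N^5)$, and $\rho\le\kappa^2/73$. Then the vector $\by$ of \eqref{e-y} is hypermetric.
\end{lemma}

\begin{proof}
By \eqref{slice}, replacing $(\bb,\gamma)$ with $(\bb+\mathbf{1},\gamma+k)$ does not change the left hand side of \eqref{hyp}. Since $f(x)=f(1-x)$, neither does replacing it with $(-\bb,-\gamma-1)$. So we may assume $0\le\gamma\le k/2-1$.

\medskip\noindent\emph{Case 1: $\gamma\ge1$.} Let $\theta=(\gamma+\frac12)/k\in[\frac3{2k},\frac12]$ and $\bb'=\bb-\theta\mathbf{1}$. By \eqref{slice},
\[
2\,\by[f(\bb\cdot\bZ-\gamma)]=\by[(\bb'\cdot\bZ)^2]-y_\emptyset/4.
\]
In this case let $Y_c,\lambda_c,\beta_c$ refer to $\bb'$. The inequality $b_j(b_j-1)\ge0$ reads $(b'_j)^2\ge(1-2\theta)b'_j+\theta(1-\theta)$. Hence
\[
\Var Y_c\ge(1-q_c)\bigl((1-2\theta)\lambda_c+s_c\theta(1-\theta)\bigr)\ge1-|\lambda_c|,
\]
where we used $q_c\le\frac14$, $s_c\ge0.95k$, and $\theta(1-\theta)\ge1.44/k$. Also $\lambda_c^2+2\lambda_c\beta_c\ge\lambda_c^2/2-2\beta_c^2$. So each term of the sum in \eqref{e-sq} is at least $\frac12-2\beta_c^2$. By \eqref{e-var} and Lemma \ref{l-slice} we get $\by[(\bb'\cdot\bZ)^2]\ge\rho/2\ge y_\emptyset/4$.

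\medskip\noindent\emph{Case 2: $\gamma=0$.} From $f(x+x')=f(x)+f(x')+xx'$ we get
\[
\by[f(\bb\cdot\bZ)]=\mu[f(\bb\cdot\bZ)]+\alpha\sum_c\bigl(\E f(Y_c)+\lambda_c\beta_c\bigr).
\]
Let $\delta_c$ be the distance from $\beta_c$ to $[0,1]$. We claim that
\[
\E f(Y_c)+\lambda_c\beta_c\ge-\delta_c^2-2q\delta_c.
\]
If $\beta_c\in[0,1]$, the left hand side equals $(1-\beta_c)\E f(Y_c)+\beta_c\E f(-Y_c)\ge0$. If $\beta_c<0$ and $\lambda_c\le2q$, the claim is immediate. If $\beta_c<0$ and $\lambda_c>2q$, then $b_j^2\ge b_j$ gives $\Var Y_c\ge(1-q)\lambda_c$. So $\E f(Y_c)\ge(\lambda_c^2-q\lambda_c)/2\ge\lambda_c^2/4$, and the left hand side is at least $-\delta_c^2$. The case $\beta_c>1$ follows on replacing $(Y_c,\beta_c)$ with $(-Y_c,1-\beta_c)$.

It remains to prove
\begin{equation}\label{e-goal}
\mu[f(\bb\cdot\bZ)]\ge\Delta:=\alpha\sum_c(\delta_c^2+2q\delta_c).
\end{equation}
If $\|\bb\|=0$, then $\Delta=0$.

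Suppose that $\|\bb\|>0$ and $\bb$ is not alternating. If $\|\bb\|^2\ge4N$, the variance $v$ in \eqref{e-var} is at least $\frac12$, and
\[
\mu_0[f(\bb\cdot\bZ)]\ge\frac{v-1/4}{2}\ge\frac v4\ge\frac{\|\bb\|^2}{32N}.
\]
Let instead $\|\bb\|^2<4N$. There are one or two legs whose joint contribution to $\bb\cdot\bZ$ under $\mu_0$ takes two values at distance at least $2$. Conditioning on the other legs shows that $\bb\cdot\bZ\notin\{0,1\}$ with probability at least $(N+1)^{-2}\ge\|\bb\|^2/(16N^3)$. In both cases $\mu_0[f(\bb\cdot\bZ)]\ge\|\bb\|^2/(32N^3)$. On the other hand, $\delta_c$ is at most the sum of the integers $|b_x|$ over the leg of $c$. Thus $\Delta\le2\alpha N^2\|\bb\|^2\le\|\bb\|^2/(32N^3)$, and \eqref{e-goal} holds.

Suppose finally that $\bb$ is alternating. Each $\beta_c$ is an average of sums of $\bb$ over intervals, so $\beta_c\le1$ and $\delta_c=(\beta_c)_-$. If $\xi=0$, then $\Delta=0$ by Lemma \ref{l-kernel}. Otherwise $\xi\ge N^{-2}\ge\kappa^2q^2$, by \eqref{e-A} and $\kappa\le4N$. At most $N$ of the $\delta_c$ are nonzero, so Lemma \ref{l-kernel} gives
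\[
\Delta\le\alpha\Bigl(2\sum_c\delta_c^2+Nq^2\Bigr)\le\frac{73\alpha N\xi}{\kappa^2}\le\frac\xi t=\mu_1[f(\bb\cdot\bZ)].\qedhere
\]
\end{proof}

\begin{theorem}\label{t-log}
For $3\le d\le n$, the supremum of $UB(HYP_d)/UB(HW)$ over nonzero feasible inputs is $\Theta(\log^2(2n/d))$. This order is attained on inputs with $UB(HW)=UB(H)$.
\end{theorem}

\begin{proof}
The upper estimate is Lemma \ref{l-log}. For the lower estimate we may assume that $n/d$ is large. Take
\[
N=\bigl\lfloor(n/(21d))^{1/15}\bigr\rfloor,\qquad t=N^5,\qquad\alpha=\frac{\kappa^2}{73N^6},\qquad L=kN^3d.
\]
Then $\rho=\kappa^2/73$, and $400\le\rho\le N/64$ for large $N$. So all assumptions of Lemma \ref{l-hyp} hold, and $T$ has at most $21N^{15}d\le n$ vertices. The solution in Lemma \ref{l-feas} is therefore feasible for $HYP_d$, and the ratio is at least $\rho/112=\Omega(\log^2(2n/d))$.
\end{proof}

\section{Conclusions}

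We found the order of the largest improvement that two classical, efficiently computable bounds can make on the tightened aggregations of \cite{BL,YAT}. For fixed $d\ge3$ it is $n^{1/3}$ for the upper bound and $n^{2/3}$ for the lower bound. A constant ratio on all feasible inputs is reached only when $d=\Omega(n)$. For the upper bound this stays true after all Boros--Hammer inequalities are added. It is therefore worth computing the classical bounds alongside these models and reporting the better value.

\begin{remark}
Lemma \ref{l-log} uses, besides $d$-locality, only the functions $G_{W,1}$ of \cite{BL}, with $W$ of arbitrary size. So Theorem \ref{t-log} holds for every family between these and all of \eqref{hyp}. Measured against $UB(HW)$ in the worst case, these functions added to $QPB_3$ do far better than all QPBFs in $n^{1-\varepsilon}$ variables together with the semidefinite constraints, for any fixed $0<\varepsilon<1$.
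\end{remark}

\begin{remark}
Our upper estimates compare the models with $UB(HW)$ and $LB(CE)$. They do not limit the loss against Hailperin's best possible bounds. The proof of Theorem \ref{t-CE} also relies on the weights being nonnegative.
\end{remark}

\begin{remark}
We did not optimize the constants, and the examples of Sections \ref{s-ex} and \ref{s-BH} need very large $n$. They do not conflict with the experiments in \cite{BL}. We do not know the smallest $n$ for which $UB(QPB^-)>UB(HW)$ can occur.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Boole} G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. \emph{Philos. Trans. Roy. Soc. London} 147 (1857), 745--803.
\bibitem{BCH} E. Boros, Y. Crama, and P. L. Hammer. Upper-bounds for quadratic 0--1 maximization. \emph{Oper. Res. Lett.} 9 (1990), 73--79.
\bibitem{BH} E. Boros and P. L. Hammer. Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. \emph{Math. Oper. Res.} 18 (1993), 245--253.
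\bibitem{BL} E. Boros and J. Lee. Boole's probability bounding problem, linear programming aggregations, and nonnegative quadratic pseudo-Boolean functions. \emph{Math. Oper. Res.} 51 (2026), 134--148. arXiv:2110.10672.
\bibitem{BSTV} E. Boros, A. Scozzari, F. Tardella, and P. Veneziani. Polynomially computable bounds for the probability of the union of events. \emph{Math. Oper. Res.} 39 (2014), 1311--1329.
\bibitem{CE} K. L. Chung and P. Erd\H{o}s. On the application of the Borel--Cantelli lemma. \emph{Trans. Amer. Math. Soc.} 72 (1952), 179--186.
\bibitem{dC} D. de Caen. A lower bound on the probability of a union. \emph{Discrete Math.} 169 (1997), 217--220.
\bibitem{DL} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{FLS} C. Feng, L. Li, and J. Shen. Some inequalities in functional analysis, combinatorics, and probability theory. \emph{Electron. J. Combin.} 17 (2010), R58.
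\bibitem{Hai} T. Hailperin. Best possible inequalities for the probability of a logical function of events. \emph{Amer. Math. Monthly} 72 (1965), 343--359.
\bibitem{Hun} D. Hunter. An upper bound for the probability of a union. \emph{J. Appl. Probab.} 13 (1976), 597--603.
\bibitem{KS} B. S. Kashin and A. A. Saakyan. \emph{Orthogonal Series}. American Mathematical Society, 1989.
\bibitem{KMM} P. Kaski, H. Mannila, and C. K. Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.
\bibitem{Ker} S. V. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. \emph{Funct. Anal. Appl.} 27 (1993), 104--117.
\bibitem{Wor} K. J. Worsley. An improved Bonferroni inequality and applications. \emph{Biometrika} 69 (1982), 297--302.
\bibitem{survey} J. Yang, F. Alajaji, and G. Takahara. A short survey on bounding the union probability using partial information. arXiv:1710.07576, 2017.
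\bibitem{YAT} J. Yang, F. Alajaji, and G. Takahara. Linear programming bounds on the union probability. \emph{Comm. Statist. Simulation Comput.} 48 (2019), 2845--2854.
\end{thebibliography}

\end{document}
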